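\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\CW}{\mathsf{CoinWinnow}}

\title{Hardness of Privately Learning Disjunctions Online\\ and a Sharper Private Winnow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private online learning of disjunctions of $k$ out of $d$ variables, the original application of the Winnow algorithm. In polynomial time, this class can be learned online with $\tilde O(k)$ mistakes, and it can be privately PAC learned from $\tilde O(k)$ examples. Assuming a planted dense subhypergraph conjecture, we show that these guarantees cannot be combined: every polynomial-time private online learner can be forced to make $k^{4/3-\zeta}$ mistakes, for any constant $\zeta>0$. Unconditionally, we give an efficient private learner that makes $\tilde O(k^{3/2}/\varepsilon)$ mistakes and follows a drifting target at a cost of $\tilde O(\sqrt k/\varepsilon)$ mistakes per change.
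\end{abstract}

\section{Introduction}

A learning algorithm is differentially private~\citep{DMNS06} if no single example has much influence on what it publishes. \citet{BF26} recently privatized two classic algorithms, Rivest's learner for decision lists and Littlestone's Winnow, and asked whether privacy undermines the efficient learning of basic concept classes. We give evidence that in the online model it does, by a polynomial factor, already for sparse disjunctions.

\subsection{A Lower Bound for Efficient Private Online Learning}

A $k$-disjunction is an OR of at most $k$ out of $d$ Boolean variables. It is a decision list with one alternation, and a halfspace with margin $\Omega(1/k)$. Winnow learns this class online with $O(k\log d)$ mistakes~\citep{Lit88}, which is the standard example of attribute-efficient learning.

In the PAC model, privacy costs almost nothing for this class: a private greedy cover algorithm learns it efficiently from $\tilde O(k/\varepsilon)$ examples~\citep{KMMS19}. Here and below, $\tilde O$ hides factors polylogarithmic in $d$, the horizon $T$, and the inverse failure probabilities. The online model has been less accommodating. The $\mathsf{DP\text{-}Winnow}$ algorithm of \citet{BF26} guarantees $\tilde O(k^6/\varepsilon^4)$ mistakes. The experts algorithm of \citet{AFKT23} guarantees $\tilde O(k^{3/2}/\varepsilon)$ mistakes, but it enumerates all $k$-disjunctions.

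One would like a private Winnow that keeps both the running time of the original and its linear dependence on $k$. Our main result is that such an algorithm would detect small dense subhypergraphs planted in random hypergraphs, in a regime where low-degree tests provably fail.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:lower}]
Assume the planted subhypergraph conjecture (Conjecture~\ref{conj}). For every $\zeta>0$ there are $d=\operatorname{poly}(k)$ and $T\ge k^{4/3-\zeta}$ such that every polynomial-time $(1,1/d)$-differentially private online learner makes $(1/2-o(1))T$ expected mistakes on some fixed sequence of $T$ examples labeled by a $k$-disjunction.
\end{theorem}

The learner may output arbitrary circuits, and the adversary is oblivious. The bound is not caused by privacy loss accumulating over time, because it holds even if each hypothesis is only required to be private on its own. Under that weaker requirement an inefficient learner makes $O(k\log d/\varepsilon)$ mistakes (Section~\ref{sec:analysis}), so the gap there is a computational one.

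\paragraph{Techniques.} Our positive examples are sparse random sets of variables. Our negative examples look like sparse random sets that avoid a \emph{silent} set, which contains the target. A hypothesis needs nearly $k$ bits of information about the silent set to tell the two apart. A non-private learner gets this information by noting which variables never occur in negative examples.

To keep it from a private learner, we hide the silent set in a much larger \emph{cover} set. The past negative occurrences of the cover are confined to a small set of rounds, which we call a \emph{mask}. We add variables whose occurrence patterns pass gradually from that of the target to that of the cover. A Poincar\'e inequality along this path shows that a hypothesis can learn about the silent set only by learning about individual examples in the mask. Privacy permits $O(1)$ bits about each.

A cover is used up after about $k$ rounds, since its variables then begin to occur in ordinary negative examples. We therefore prepare $R$ covers in advance, with different masks. A future cover would be a good hypothesis, so until its turn comes it is hidden as a planted subhypergraph among irrelevant variables. This is the only use of the conjecture. By letting the covers share masks according to a base-$B$ counter, we keep the leaked information to about $R^3$ bits, which allows $R\approx k^{1/3}$.

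\subsection{Private Online Learning of Disjunctions via Winnow}

Our second result needs no assumption. It attains in polynomial time the mistake bound that \citet{AFKT23} attain by enumeration. It also handles a drifting target, a direction proposed by \citet{BF26}.

\begin{theorem}[Informal Statement of Theorems~\ref{thm:privacy}, \ref{thm:mistakes} and~\ref{thm:drift}]
There is an $(\varepsilon,\delta)$-differentially private online learner for $k$-disjunctions that takes time $\tilde O(d)$ per round and makes $\tilde O(k^{3/2}/\varepsilon)$ mistakes against an oblivious adversary. If variables enter or leave the target $\Delta$ times, a polynomial-time variant makes $\tilde O((k+\Delta)\sqrt k/\varepsilon)$ mistakes.
\end{theorem}

Under the conjecture, the best exponent of $k$ for efficient private learners thus lies between $4/3$ and $3/2$. We do not close this gap.

\paragraph{Techniques.} Like $\mathsf{DP\text{-}Winnow}$, our algorithm keeps its weights secret and publishes variables sampled from them. Redrawing the sample after every update is expensive, so we would prefer to sample each variable at the rate at which its weight grows. That rate reveals the latest example. We replace it by a smoothed rate that has low multiplicative sensitivity and whose sum over time is within a logarithmic factor of the largest weight so far. The whole execution then draws only $\tilde O(k)$ variables.

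\paragraph{Related Work.} \citet{KLNRS08} asked whether efficient learning implies efficient private learning. \citet{BZ16} and \citet{BCD24} gave counterexamples built from strong forms of encryption. Those gaps are superpolynomial, but the classes are designed for the purpose and are hard already for private PAC learning. \citet{Bun20} gave a class that is easy to learn privately and hard to learn online. Our gap is polynomial, and concerns a standard class for which privacy alone and online learning alone are both cheap.

Ignoring computation, every class of finite Littlestone dimension is privately online learnable~\citep{GL21,Lyu25}. The lower bounds of \citet{CLNSS24} and \citet{San26} show that the number of mistakes must grow with $T$. For $k$-disjunctions they are at most linear in $k$, up to logarithmic factors.

Our privacy argument is in the spirit of fingerprinting lower bounds for selection~\citep{SU17}. Its tools come from approximate tensorization~\citep{CMT15} and Markov chain decomposition~\citep{MR02}. Our algorithm borrows randomized rounding of Winnow's weights from \citet{AW98}, the idea of sampling weight increments from online set cover~\citep{BN09}, and the principle of paying only for successful tests from \citet{KMS21} and \citet{CL23}.

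\section{Preliminaries}

\paragraph{Online Learning of Disjunctions.} We identify an example $x\in\{0,1\}^d$ with a subset of $[d]$. A set $K\subseteq[d]$ with $|K|\le k$ labels $x$ positive if $x\cap K\neq\emptyset$, and negative otherwise. An oblivious adversary fixes $(x_1,y_1),\dots,(x_T,y_T)$. In round $t$ the learner publishes a hypothesis $h_t$ and then sees $(x_t,y_t)$. It makes a mistake if $h_t(x_t)\ne y_t$. It is \emph{efficient} if it runs in time $\operatorname{poly}(d,T)$ and writes its hypotheses as circuits.

\begin{definition}
A learner is $(\varepsilon,\delta)$-\emph{differentially private} if, for any two sequences that differ in one labeled example and any event $O$, the corresponding outputs satisfy
\[\Pr[(h_1,\dots,h_T)\in O]\le e^\varepsilon\Pr[(h'_1,\dots,h'_T)\in O]+\delta.\]
It is \emph{roundwise} $(\varepsilon,\delta)$-private if this holds for events that depend on a single $h_t$.
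\end{definition}

\citet{BF26} also let $h_t$ depend on $x_t$. This affects our lower bound only by a constant factor: apply the bound to the hypothesis that would be published if $x_t$ were replaced by $\emptyset$, and use privacy once more.

\paragraph{Planted Subhypergraphs.} Fix integers $N,\rho,W$ and pairs $(M_i,D_i)$ with $1\le D_i\le M_i$. An instance consists of several groups of hyperedges, where group $i$ is a list of $M_i$ tuples in $[N]^\rho$. In the \emph{null} distribution, all tuples are independent and uniform. In the \emph{planted} distribution, we first draw a uniformly random $Z\subseteq[N]$ of size $W$. Each tuple of group $i$ is then independently planted with probability $D_i/M_i$. Planted tuples are uniform in $Z^\rho$, and the others are uniform in $[N]^\rho$. The parameters are \emph{$(\gamma,C)$-admissible} if
\[\rho^2N^\gamma\le W\le N\qquad\text{and}\qquad M_i\ge(ND_i)^C\ \text{ for all } i.\]
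So two planted hyperedges rarely meet, and planted hyperedges are a tiny minority in every group.

\begin{conjecture}\label{conj}
For every $\gamma>0$ there is an integer $C\ge1$ such that the following holds for every constant $A$ and all sufficiently large $N$. For all $(\gamma,C)$-admissible parameters with at most $A$ groups and $M_i\le N^A$, no circuit of size $N^A$ distinguishes the planted and null distributions with advantage $1/2$.
\end{conjecture}

This is a variant of the unbalanced expansion assumption of \citet{ABW10} and the hypergraph dense-versus-random conjecture of \citet{CDM17}. It allows polynomial arity and several planting rates, and we do not know how to derive it from either one. We support it with a conditional low-degree bound of the kind proved for constant arity by \citet{DMW23}. The proof is in Appendix~\ref{app:lowdeg}.

\begin{proposition}\label{prop:lowdeg}
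Take $(\gamma,C)$-admissible parameters with $C\ge2+4/\gamma$ and $O(1)$ groups. In the planted experiment there is an event $G$ of probability $1-O(1/N)$ with the following property. If $f$ is a sum of arbitrary functions of at most $N^{\gamma/4}$ hyperedges each, and $f$ has mean $0$ and variance $1$ under the null distribution, then $|\E_{\mathrm{planted}}[f\mathbf 1_G]|=O(1/N)$.
\end{proposition}

\paragraph{Variance and Entropy.} Information is measured in nats. For $f\ge0$, let $\Ent(f)=\E[f\ln f]-\E f\ln\E f$. We write $X_{-v}$ for a vector with coordinate $v$ removed. We use three standard inequalities.
\begin{enumerate}
\item[(F1)] (Efron--Stein.) If $X$ has independent coordinates, then $\Var F(X)\le\sum_v\E\Var(F\mid X_{-v})$.
\item[(F2)] $\Var(\sqrt f)\le\Ent(f)$.
\item[(F3)] On a two-point space whose smaller mass is $\tau\le1/4$, $\Ent(f)\le2\ln(1/\tau)\Var(\sqrt f)$. The sharp constant is $\ln(1/\tau-1)/(1-2\tau)$~\citep{DSC96}.
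\end{enumerate}
We also use that $I(A;B\mid C)\le I(A;B\mid C,D)$ whenever $D$ is independent of $(A,C)$.

\section{Lower Bound for Efficient Private Learners}

In this section we construct the hard distribution over example sequences and prove the following theorem.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. For every $\zeta>0$ there are functions $d=d(k)\le k^{O(1)}$ and $T=T(k)$, with $T\ge k^{4/3-\zeta}$ for large $k$, such that the following holds. For every efficient, roundwise $(1,1/d)$-private learner, there is a sequence of $T$ examples over $d$ variables, labeled by a $k$-disjunction, on which the learner makes at least $(1/2-o(1))T$ mistakes in expectation as $k\to\infty$.
\end{theorem}

\subsection{Construction Overview}\label{sec:construction}

Fix a constant $L\ge1$ with $(4L+7)/(3L+8)>4/3-\zeta$. Let $C$ be the constant of Conjecture~\ref{conj} for $\gamma=1/(4L+7)$. Constants in $O(\cdot)$ may depend on $L$ and $C$. Set
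\[B=\lfloor k^{1/(3L+8)}\rfloor,\qquad R=B^L-1,\qquad m=B^{3L+7},\qquad n=mB\le k,\qquad T=Rm.\]
Set $n_{L+1}=n$ and $n_{g-1}=n_g^{8C}$ for $g=L+1,\dots,1$, and let $d=n_0$. We divide the $T$ rounds into $R$ \emph{epochs} of $m$ rounds.

\paragraph{Masks.} For $a\in[R]$, let the \emph{level} $\ell(a)\in\{0,\dots,L-1\}$ be the position of the lowest nonzero base-$B$ digit of $a$. Let $\bar a$ be $a$ with that digit set to zero. Let $I_a$ be the set of rounds in epochs $\bar a+1,\dots,a$. It spans $s_a=a-\bar a<B^{\ell(a)+1}$ epochs. Define $\anc(0)=\emptyset$ and $\anc(a)=\{a\}\cup\anc(\bar a)$. Inspecting digits gives two facts.
\begin{itemize}
\item The at most $L$ intervals $I_b$ with $b\in\anc(a)$ partition the first $a$ epochs.
\item The set $\anc(a-1)$ consists of $\anc(\bar a)$ together with indices $b>\bar a$. The latter have level at most $\ell(a)$, and their intervals partition $I_a$ minus epoch $a$.
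\end{itemize}
Independently for each $a$, draw a uniformly random \emph{mask} $Z_a\subseteq I_a$ of size $B^{2\ell(a)+5}$.

An \emph{$a$-component} is a collection of $\mathrm{Poisson}(s_a)$ independent random points. It is \emph{plain} if the points are uniform in $I_a$, and \emph{planted} if they are uniform in $Z_a$. A plain component has intensity $1/m$ in every round of $I_a$.

\paragraph{Roles and Ranks.} A \emph{role} is either $0$ or a pair $(a,i)$ with $a\in[R]$ and $0\le i\le J_a$, where $J_a=\lceil2B^{(\ell(a)+1)/2}\rceil$. Role $(a,i)$ has \emph{stage} $a$ and level $\ell(a)$. Role $0$ has stage $0$. The number $P_\ell$ of roles of level $\ell$ satisfies
\begin{equation}\label{eq:roles}
P_\ell\le B^{L-\ell}\cdot4B^{(\ell+1)/2}.
\end{equation}
Let $\omega$ be the distribution that gives mass $1/(L+1)$ to role $0$ and mass $1/((L+1)P_\ell)$ to each role of level $\ell$. Every variable independently draws a role from $\omega$ and an independent \emph{rank} $\kappa\in\{0,\dots,L+1\}$, with $\Pr[\kappa\ge g]=n_g/d$.

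\paragraph{Columns.} Consider a variable $j$ of role $(a,i)$ and rank $\kappa$. Let $\theta=\sin^2(\pi i/(2J_a))$, and list $\anc(a-1)$ as $b_1<b_2<\cdots$. Superpose the following independent point processes.
\begin{enumerate}
\item For each $g$, a $b_g$-component, which is planted if $\kappa\ge g$ and plain otherwise. If $b_g>\bar a$, each of its points is kept only with probability $1-\theta$.
\item An $a$-component, which is planted if $\kappa=L+1$ and plain otherwise. Each of its points outside epoch $a$ is kept only with probability $\theta$.
\item A \emph{tail}, which is a Poisson process of intensity $1/m$ in every round after epoch $a$. It is omitted if $\kappa=L+1$.
\end{enumerate}
A variable of role $0$ uses only item 3, with $a=0$. Set $X_{t,j}=1$ if variable $j$ has a point in round $t$, and $X_{t,j}=0$ otherwise. Given the masks, roles and ranks, the entries of the matrix $X$ are independent.

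\paragraph{Examples.} The labels $y_t$ are independent and uniform. If $y_t$ is negative, $x_t$ is row $t$ of $X$. If $y_t$ is positive, $x_t$ is a fresh set that contains each variable independently with probability $q=1-e^{-1/m}$.

\subsection{Construction Analysis}\label{sec:analysis}

For $0\le r\le R$, define a hybrid distribution $\mathcal H_r$ by making two changes: every $b$-component with $b>r$ is plain, and every variable of stage greater than $r$ keeps its tail. Thus $\mathcal H_R$ is the distribution above. Let $\err_t(\mathcal H_r)$ be the probability that the learner errs in round $t$ under $\mathcal H_r$. The proof has three steps.
\begin{enumerate}
\item \textbf{Privacy Hides the Silent Variables}: Under $\mathcal H_r$, a private learner is no better than guessing in epoch $r+1$, whatever its running time (Lemma~\ref{lem:private}).
\item \textbf{Planting Hides the Future}: Through epoch $r+1$, an efficient learner behaves alike under $\mathcal H_r$ and $\mathcal H_R$, whether or not it is private (Lemma~\ref{lem:hybrid}).
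\item \textbf{Realizability}: With high probability, a $k$-disjunction labels the entire sequence.
\end{enumerate}

\begin{lemma}\label{lem:private}
Let $0\le r<R$ and let $t$ lie in epoch $r+1$. Every roundwise $(1,1/d)$-private learner has $\err_t(\mathcal H_r)\ge\frac12-O\big(\sqrt{(\log B)/B}\big)$.
\end{lemma}

\begin{lemma}\label{lem:hybrid}
Assume Conjecture~\ref{conj} and fix an efficient learner. For all sufficiently large $B$, every $a\in[R]$ and every round $t$ in the first $a$ epochs, $|\err_t(\mathcal H_a)-\err_t(\mathcal H_{a-1})|\le2/\sqrt m$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:private} and~\ref{app:hybrid}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Our parameters give $d\le k^{O(1)}$ and $T=(1-o(1))k^{(4L+7)/(3L+8)}$. For $t$ in epoch $r+1$, apply Lemma~\ref{lem:private}, and then Lemma~\ref{lem:hybrid} for $a=r+1,\dots,R$. Since $R/\sqrt m=o(1)$, we get $\err_t(\mathcal H_R)\ge1/2-o(1)$, uniformly in $t$.

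Let $K$ be the set of variables of role $0$ and rank $L+1$. They occur in no negative example. The size of $K$ is binomial with mean $n/(L+1)$, so $n/(2L+2)\le|K|\le n\le k$ except with probability $e^{-\Omega(n)}$. Given this, a positive example misses $K$ with probability $e^{-|K|/m}\le e^{-B/(2L+2)}$. Hence $K$ is a $k$-disjunction consistent with all $T$ labels, except with probability $e^{-\Omega(B)}$. Condition on this event and choose a sequence on which the expected number of mistakes is at least the average.
\end{proof}

The restriction to efficient learners cannot be removed from Theorem~\ref{thm:lower}. Suppose each $h_t$ is drawn from all $k$-disjunctions with weight $\exp(-\frac\varepsilon2\cdot\#\text{past errors})$. This is the Exponential Mechanism~\citep{MT07}, so it is roundwise $(\varepsilon,0)$-private. The total weight starts below $(d+1)^k$, never drops below $1$, and is multiplied in each round by $1-(1-e^{-\varepsilon/2})\Pr[\text{mistake}]$. For $\varepsilon\le1$, this learner makes $O(k\log d/\varepsilon)$ expected mistakes.

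\section{Differentially Private Winnow for Online Learning Disjunctions}

We now present $\CW$ (Algorithm~\ref{alg}). It promotes the variables of each false negative and demotes the variables of each negative example. All it reveals about its weights is a sequence of coin flips, which admit variables to the hypothesis or discard them permanently.

Let $d,T\ge2$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$. Set
\begin{gather*}
p=\lceil\ln T\rceil,\qquad c=\lceil2e\ln(T/\beta)\rceil,\qquad \Lambda=7cpk(1+\ln d),\\
\Gamma=\lceil4\Lambda+2\ln(1/\beta)+\ln(1/\delta)\rceil+2,\qquad
\eta=\frac{\varepsilon}{96p\sqrt{\Gamma\ln(1/\delta)}}.
\end{gather*}
The \emph{bias} of a coin is its probability of heads.

\begin{algorithm}[H]
\caption{$\CW$}\label{alg}
\DontPrintSemicolon
\KwIn{Parameters $p,c,\Gamma,\eta,\beta$, examples $(x_1,y_1),\dots,(x_T,y_T)$}
\KwOut{Disjunctions $h_1,\dots,h_T$}
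Initialize: $A\gets\emptyset$, $D\gets\emptyset$, and $a_j\gets0$, $b_j\gets0$ for all $j\in[d]$. Once $\Gamma-1$ coins have landed heads, all later flips are skipped.\;
\For{$t=1,\dots,T$}{
  \For{$j=1,\dots,d$}{
    $w_j^{(t)}\gets\min\{1,e^{\eta a_j}/d\}\cdot e^{-\eta b_j}$\;
    $\lambda_j^{(t)}\gets(w_j^{(t)})^{p+1}\big/\sum_{s\le t}(w_j^{(s)})^p$\;
    Flip $c$ coins of bias $\lambda_j^{(t)}/2$. If any lands heads, add $j$ to $A$ (admit $j$).\;
    If $j\in A\setminus D$, flip a coin of bias $\min\{\frac12,\frac{\beta}{d^2T}e^{\eta b_j}\}$. On heads, add $j$ to $D$ (discard $j$).\;
  }
  Publish the disjunction $h_t$ of the variables in $A\setminus D$, and receive $(x_t,y_t)$.\;
  If $y_t$ is negative, increment $b_j$ for all $j\in x_t$.\;
  If $y_t$ is positive and $h_t(x_t)$ is negative, increment $a_j$ for all $j\in x_t$.\;
}
\end{algorithm}

With running sums, a round takes $O(cd)$ arithmetic operations.

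\subsection{Privacy Analysis}

The next lemma is a form of target charging~\citep{CL23}. Appendix~\ref{app:coins} gives a direct proof.

\begin{lemma}\label{lem:coins}
Let $\Gamma\ge\ln(1/\delta)$ and $\varepsilon_0=\varepsilon/(16\sqrt{\Gamma\ln(1/\delta)})$. Consider two processes that adaptively flip a bounded number of coins and use the same stopping rule. Suppose that after every history their next biases lie in $(0,1/2]$ and are within a factor $e^{\varepsilon_0}$ of each other. Suppose also that in every history, at most $\Gamma$ heads occur on coins whose two biases differ. Then every set $O$ of histories satisfies $\Pr[O]\le e^\varepsilon\Pr'[O]+\delta$.
\end{lemma}

\begin{theorem}\label{thm:privacy}
$\CW$ is $(\varepsilon,\delta)$-differentially private.
\end{theorem}

\begin{proof}
The coin outcomes determine the hypotheses and determine which coin is flipped next. Fix a history of outcomes and two neighboring inputs. At all times, each $a_j$ and each $b_j$ differs by at most $1$ between the two executions. Hence $\ln w_j^{(s)}$ differs by at most $2\eta$, and the logarithm of any bias differs by at most $2\eta(2p+1)\le6p\eta=\varepsilon_0$. Apply Lemma~\ref{lem:coins}.
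\end{proof}

\subsection{Mistake Analysis}

We first show that the admission rates of a variable add up to roughly its largest weight.

\begin{lemma}\label{lem:rates}
For all $j$ and $t\le T$, with $M=\max_{s\le t}w_j^{(s)}$, we have $M/e\le\sum_{s\le t}\lambda_j^{(s)}\le epM$.
\end{lemma}

\begin{proof}
Write $w_s=w_j^{(s)}$ and $Q_s=\sum_{u\le s}w_u^p$. H\"older's inequality gives $Q_t\le(\sum_{s\le t}w_s^{p+1})^{p/(p+1)}t^{1/(p+1)}$. Therefore
\[\sum_{s\le t}\lambda_j^{(s)}\ge\frac{\sum_{s\le t}w_s^{p+1}}{Q_t}\ge\Big(\frac1t\sum_{s\le t}w_s^{p+1}\Big)^{1/(p+1)}\ge M/e.\]
Next, $w_s\le Q_s^{1/p}$ gives $\lambda_j^{(s)}\le Q_s^{1/p-1}(Q_s-Q_{s-1})\le\int_{Q_{s-1}}^{Q_s}y^{1/p-1}\,dy$. These integrals sum to $pQ_t^{1/p}\le epM$.
\end{proof}

\begin{theorem}\label{thm:mistakes}
On every fixed sequence labeled by a $k$-disjunction, with probability at least $1-4\beta$, the number of mistakes made by $\CW$ is
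\[O\Big(\frac{\Gamma\log(dT/\beta)}{\eta}\Big)=\frac{k^{3/2}}{\varepsilon}\cdot\polylog(d,T,1/\beta,1/\delta).\]
\end{theorem}

\begin{proof}
We analyze the algorithm without its limit on heads, and show that the limit is not reached. For any adaptive sequence of coins with running total bias $\Sigma$, both $e^{\Sigma}\mathbf 1[\text{no heads}]$ and $\exp(\#\text{heads}-2\Sigma)$ are supermartingales. The first of these underlies the set cover analysis of \citet{GLMRT10}.

Call $j$ \emph{live} while $b_j<(\ln d)/\eta$, and let $x_t^\circ$ be the set of variables of $x_t$ that are live at the start of round $t$. This set depends only on the input sequence. Each of the following events fails with probability at most $\beta$.
\begin{enumerate}
\item No live variable is discarded. There are at most $dT$ relevant coins, each of bias at most $\beta/(dT)$.
\item For every $t$ with $\sum_{j\in x_t^\circ}w_j^{(t)}\ge1$, some variable of $x_t^\circ$ is admitted before $h_t$ is published. By Lemma~\ref{lem:rates}, the admission coins of $x_t^\circ$ have by then total bias at least $c/(2e)\ge\ln(T/\beta)$. Use the first supermartingale and a union bound over $t$.
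\item The number of admission heads is at most twice the total admission bias plus $\ln(1/\beta)$. Use the second supermartingale.
\item No variable survives $\lceil\log_2(d/\beta)\rceil$ discard coins of bias $1/2$.
\end{enumerate}
Assume all four events hold.

\emph{False negatives.} If round $t$ is a false negative, events 1 and 2 show that $x_t^\circ$ has weight less than $1$. Target variables have $b_j=0$, so $x_t^\circ$ contains a target variable with $a_j<(\ln d)/\eta$, and this counter is incremented. Thus there are $F\le k(1+(\ln d)/\eta)$ false negatives.

\emph{Heads.} A variable that is not live has weight at most $1/d$, so each false negative has total weight at most $2$. Weights increase only on false negatives, and by a factor of at most $e^\eta\le1+2\eta$. Hence
\[\sum_j\max_tw_j^{(t)}\le1+4\eta F\le5k(1+\ln d).\]
By Lemma~\ref{lem:rates}, the total admission bias is at most $\frac c2\cdot ep\cdot5k(1+\ln d)\le\Lambda$. By event 3 there are at most $2\Lambda+\ln(1/\beta)$ admission heads. There are no more discard heads than that, so the total is below $\Gamma-1$.

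\emph{False positives.} Each false positive increments $b_j$ for some $j\in A\setminus D$. Once $b_j\ge\ln(d^2T/\beta)/\eta$, the discard coin of $j$ has bias $1/2$. By event 4, each of the fewer than $\Gamma$ admitted variables accounts for $O(\log(dT/\beta)/\eta)$ false positives.
\end{proof}

\subsection{Application: Tracking a Drifting Disjunction}

Now suppose round $t$ is labeled by a $k$-disjunction $K_t$, and let $\Delta=\sum_{t<T}|K_t\mathbin{\triangle}K_{t+1}|$. The learner does not know $\Delta$.

\begin{theorem}\label{thm:drift}
There is an efficient $(\varepsilon,\delta)$-differentially private learner that, on every such sequence, makes $\tilde O((k+\Delta)\sqrt k/\varepsilon)$ mistakes with probability $1-O(\beta)$.
\end{theorem}

\begin{proof}
Introduce a variable $(j,I)$ for every $j\in[d]$ and every dyadic interval $I$ of rounds. It is present in round $t$ if $j\in x_t$ and $t\in I$. In a time interval with at most $k$ changes, there are at most $2k$ maximal periods during which a variable belongs to the target. Each is a union of at most $2\lceil\log_2T\rceil$ dyadic intervals. So on that time interval the labels agree with one fixed disjunction of $k'=4k\lceil\log_2T\rceil$ new variables.

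Run $\CW$ on the new variables with sparsity $k'$ and failure parameter $\beta/T$. Let $M$ be its mistake bound. After each round, flip a restart coin of bias $\min\{\frac12,\frac\beta Te^{\eta(M'-M)}\}$, where $M'$ counts the mistakes of the current run. This coin is never skipped. On heads, start a fresh run.

Given the coin outcomes, an example affects biases only in its own run, and a run has at most $\Gamma$ heads. Privacy follows from Lemma~\ref{lem:coins} as before.

Apply Theorem~\ref{thm:mistakes} to all $T$ possible starting rounds. With probability $1-O(\beta)$, no run exceeds $M$ mistakes until it has seen more than $k$ changes, and no run restarts while $M'\le M$. There are then at most $1+\Delta/k$ runs. The restart coin is fair once $M'\ge M+\ln(T/\beta)/\eta$, so with probability $1-\beta$ every run makes $M+O(\log(T/\beta)/\eta)$ mistakes.
\end{proof}

Under Conjecture~\ref{conj}, a polynomial cost per change is necessary for efficient private learners. Concatenate polynomially many independent copies of $\mathcal H_R$. The proof of Theorem~\ref{thm:lower} applies to each copy, with the earlier copies treated as part of the learner's randomness. Each copy uses at most $2k$ changes, so the cost per change is $\Omega(k^{1/3-\zeta})$.

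\appendix

\section{Proof of Lemma~\ref{lem:private}}\label{app:private}

Fix $r$ and a round $t$ in epoch $r+1$. We work under $\mathcal H_r$ and write $h=h_t$, viewed as one of the finitely many Boolean functions on $\{0,1\}^d$. The argument has four parts.
\begin{enumerate}
\item \textbf{Silent and Cover Variables}: After conditioning, the columns that matter are i.i.d.\ from a mixture $\nu$ of product distributions.
\item \textbf{Poincar\'e Inequality}: The mixture $\nu$ satisfies a weighted form of the Efron--Stein inequality (Lemma~\ref{lem:poincare}).
\item \textbf{Information Bound}: As a result, $h$ has little information about the silent set (Lemma~\ref{lem:info}).
\item \textbf{Information to Prediction Error}: Such a hypothesis cannot predict $y_t$.
\end{enumerate}

\subsection{Silent and Cover Variables}

Let $z_a=(s_a/|Z_a|)\mathbf 1_{Z_a}$ be the intensity of a planted $a$-component, and let $\mu_a=\sum_{b\in\anc(a)}z_b$. Call the masks \emph{good} if each $z_a$ has total mass at most $2$ on epoch $a$. The number of elements of $Z_a$ in that epoch is hypergeometric with mean $|Z_a|/s_a\ge B^4$. By the Chernoff bound, the masks are good except with probability $Re^{-B^4/3}$. Fix good masks from now on. The variables are then i.i.d.

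A variable is \emph{silent} if its stage is at most $r$ and its rank is $L+1$. Let $S$ be the set of silent variables. They have no points after epoch $r$.

Every other variable has intensity exactly $1/m$ in round $t$. If its stage is at most $r$, this comes from its tail. Otherwise, all of its components that reach round $t$ have index greater than $r$. They are therefore plain, and their retention probabilities in round $t$ sum to $1$. So we may generate $x_t$ as follows. Draw a set $U$ that contains each variable with probability $q$, independently of everything else, and put
\[x_t=U\ \text{ if $y_t$ is positive},\qquad x_t=U\setminus S\ \text{ if $y_t$ is negative}.\]

A variable is a \emph{cover} variable if it has role $(r+1,0)$, has rank at least $|\anc(r)|$, and has no point in epoch $r+1$ before round $t$. Let $V$ be the set of silent and cover variables, and let $\tau=\Pr[j\in S\mid j\in V]$.

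A variable is silent with probability between $n/((L+1)d)$ and $n/d$. Every role has mass at least $1/n$ for large $B$, so a variable is a cover variable with probability at least $n_L/(e\,nd)$. Since $n_L\ge n^8$,
\begin{equation}\label{eq:tau}
1/d\le\tau\le e\,n^{-6},\qquad\tau^2\,\E|V|=\tau\,\E|S|\le e\,n^{-5}.
\end{equation}

Condition on $V$, on the entries before round $t$ of all columns outside $V$, and on all labels and positive examples before round $t$. Let $X$ now denote the submatrix with rows $v<t$ and columns $j\in V$. Write $X^j$ for its column $j$, $X_v$ for its row $v$, and $S_j=\mathbf 1[j\in S]$. The pairs $(S_j,X^j)$ are i.i.d. The hypothesis $h$ is a randomized function of $X$, and each row of $X$ affects at most one example.

Let $\nu$ be the law of a column. It is a mixture of product distributions. In each of them, an entry equals $1$ with probability $1-e^{-\lambda}$, where $\lambda$ is the following intensity.
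\begin{itemize}
\item For a silent variable of role $0$, it is zero.
\item For a silent variable of role $(a,i)$, it is $(1-\theta)\mu_{a-1}+\theta\mu_a$ before epoch $a$, it is $z_a$ in epoch $a$, and it is zero afterwards.
\item For a cover variable, it is $\mu_r$.
\end{itemize}
Write $\nu_u$ for the law of a silent variable of role $u$. Its mixture weight is $p_*\omega(u)$, where $p_*$ does not depend on $u$.

\subsection{Poincar\'e Inequality}

\begin{lemma}\label{lem:poincare}
There are $c_v\ge0$ with $\sum_vc_v=O(B^{3L+6})$ such that, for $\xi\sim\nu$ and every real function $F$,
\[\Var F(\xi)\le\sum_{v<t}c_v\,\mathcal E_v,\qquad\text{where }\ \mathcal E_v=\E\Var(F(\xi)\mid\xi_{-v}).\]
\end{lemma}

\begin{proof}
Let $Y_\ell$ be the set of rounds before $t$ that lie in a mask of level at most $\ell$. Then
\begin{equation}\label{eq:rows}
|Y_\ell|\le\sum_{\ell'\le\ell}B^{L-\ell'}B^{2\ell'+5}\le2B^{L+\ell+5}.
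\end{equation}
Let $F_u$ be the mean of $F$ under $\nu_u$, and let $\mathcal E_{u,v}$ be the analog of $\mathcal E_v$ under $\nu_u$. For a role $u$ of level $\ell$, put $\sigma_u^2=\sum_{v\in Y_\ell}\mathcal E_{u,v}$. Order the roles of stage at most $r$ along the path
\[0,\ (1,0),\dots,(1,J_1),\ (2,0),\dots,(r,J_r).\]
The last role has intensity $\mu_r$, so its law is the law of a cover column. We bound the change in $F_u$ along the two kinds of edges. On an edge whose second endpoint has stage $a$, the two product laws agree outside $Y_{\ell(a)}$, by the second digit fact in Section~\ref{sec:construction}.

\emph{The edge from $u$ into $u'=(a,0)$.} Here $\nu_u$ has intensity $\mu_{a-1}$. It equals $\nu_{u'}$ conditioned on having no point in epoch $a$. As the masks are good, this event has probability at least $e^{-2}$. By Cauchy--Schwarz, conditioning on such an event moves a mean by at most $e$ standard deviations. Apply this with the coordinates outside $Y_{\ell(a)}$ fixed, and then average over them. Jensen's inequality and (F1) give $|F_u-F_{u'}|\le e\sigma_{u'}$.

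\emph{The edge from $u=(a,i)$ to $u'=(a,i+1)$.} The intensity changes only in rounds $v\in I_a$ before epoch $a$. There it equals $\mu_{a-1}(v)\cos^2\phi+z_a(v)\sin^2\phi$, and $\phi$ increases by $\pi/(2J_a)$. The square root of this expression is Lipschitz in $\phi$ with constant $\sqrt{\mu_{a-1}(v)+z_a(v)}$. Both $\mu_{a-1}$ and $z_a$ have mass at most $s_a$ on $I_a$. So the two intensities $\lambda,\lambda'$ satisfy
\[\sum_v\big(\sqrt{\lambda_v}-\sqrt{\lambda'_v}\big)^2\le2s_a\Big(\frac{\pi}{2J_a}\Big)^2\le2.\]
The affinity of two laws $P,Q$ is $\sum\sqrt{PQ}$. For the two Poisson processes it equals $\exp(-\frac12\sum_v(\sqrt{\lambda_v}-\sqrt{\lambda'_v})^2)\ge1/e$, and replacing counts by indicators can only increase it. For any $P,Q$, Cauchy--Schwarz gives
\[|\E_PF-\E_QF|\sum\sqrt{PQ}=\Big|\sum\sqrt{PQ}\,\big((F-\E_QF)-(F-\E_PF)\big)\Big|\le\sqrt{\Var_PF}+\sqrt{\Var_QF}.\]
Again fix the coordinates outside $Y_{\ell(a)}$, average, and use (F1). We obtain $|F_u-F_{u'}|\le e(\sigma_u+\sigma_{u'})$.

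\emph{Summing along the path.} Let $F_*$ be the mean of $F$ on a cover column. Each role lies on at most two edges, so every role $u_0$ on the path satisfies
\[(F_{u_0}-F_*)^2\le4e^2\Big(\sum_{u\ne0}\sigma_u\Big)^2\le4e^2L\sum_\ell P_\ell\sum_{u\text{ of level }\ell}\sigma_u^2.\]
The silent roles have total mixture weight at most $p_*$. For $u$ of level $\ell$ we have $p_*=(L+1)P_\ell\cdot p_*\omega(u)$. Conditioning on the mixture component can only reduce an expected conditional variance, so $\sum_up_*\omega(u)\mathcal E_{u,v}\le\mathcal E_v$. Together these give
\[\sum_up_*\omega(u)(F_u-F_*)^2\le4e^2L(L+1)\sum_\ell P_\ell^2\sum_{v\in Y_\ell}\mathcal E_v.\]
Now $\Var F\le\E(F-F_*)^2$, which equals the left-hand side above plus the average variance within a mixture component. All components vanish outside $Y_{L-1}$. By (F1) and the same conditioning argument, that average is at most $\sum_{v\in Y_{L-1}}\mathcal E_v$. Finally, \eqref{eq:roles} and~\eqref{eq:rows} give $P_\ell^2|Y_\ell|\le32B^{3L+6}$ for every $\ell$.
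\end{proof}

\subsection{Information Bound}

\begin{lemma}\label{lem:info}
$I(S;h)=O(B^{3L+6}\log B)$.
\end{lemma}

\begin{proof}
\emph{One row.} We first show that $I(X_v;h\mid X_{-v})\le4$. Fix $X_{-v}$, and let $P_x$ be the law of $h$ when $X_v=x$. By privacy, the measure $\min\{P_x,eP_0\}$ has mass at least $1-1/d$. Introduce a bit $E$ such that this measure is $\Pr[h=\cdot\,,E=0\mid X_v=x]$.

Given $E=0$ and $X_v=x$, the law of $h$ is at most $2eP_0$ pointwise, so $I(X_v;h\mid E=0)\le\ln(2e)$. Also $\Pr[E=1]\le1/d$, and $X_v$ takes at most $2^d$ values. Hence
\[I(X_v;h)\le I(X_v;E)+I(X_v;h\mid E)\le\ln2+\ln(2e)+\ln2\le4.\]

\emph{One column.} Fix $j$ and a value of the earlier columns $X^{<j}$. For each output $o$, let $f_o(\xi)=\Pr[h=o\mid X^j=\xi]$. Given $X^j$, the bit $S_j$ is independent of $h$. Therefore
\begin{align*}
I(S_j;h)=\sum_o\Ent\big(\E[f_o\mid S_j]\big)
&\le2\ln d\sum_o\Var\sqrt{\E[f_o\mid S_j]}\\
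&\le2\ln d\sum_o\Var\sqrt{f_o}\\
&\le2\ln d\sum_vc_v\sum_o\E\Ent(f_o\mid X^j_{-v})\\
&=2\ln d\sum_vc_v\,I(X^j_v;h\mid X^j_{-v}).
\end{align*}
The first inequality is (F3) with~\eqref{eq:tau}. The second holds because $\E\sqrt{\E[f_o\mid S_j]}\ge\E\sqrt{f_o}$, while the two second moments are equal. The third is Lemma~\ref{lem:poincare} followed by (F2).

\emph{All columns.} The pairs $(S_j,X^j)$ are independent, so
\[I(S;h)=\sum_jI(S_j;h\mid S_{<j})\le\sum_jI(S_j;h\mid S_{<j},X^{<j})=\sum_jI(S_j;h\mid X^{<j}).\]
For each row $v$, the entries $X^{>j}_{-v}$ are independent of $X^{\le j}$. Thus
\[\sum_jI(X^j_v;h\mid X^j_{-v},X^{<j})\le\sum_jI(X^j_v;h\mid X_{-v},X^{<j}_v)=I(X_v;h\mid X_{-v})\le4.\]
Combining the last three displays gives $I(S;h)\le8\ln d\sum_vc_v$. The lemma follows since $\ln d=O(\log B)$.
\end{proof}

\subsection{Information to Prediction Error}

The sets $U$ and $U\setminus S$ agree outside $V$, and that common part is independent of everything else. We may therefore restrict $U$ to $V$. Since $U$ is independent of $h$,
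\[\KL\big((h,U\setminus S)\,\big\|\,(h,U)\big)=I(U\setminus S;h)+\KL(U\setminus S\,\|\,U).\]
The last term is $|V|$ times the divergence of $\mathrm{Bernoulli}(q(1-\tau))$ from $\mathrm{Bernoulli}(q)$. Bounding it by the $\chi^2$-divergence gives at most $|V|q\tau^2/(1-q)\le|V|\tau^2$. For the other term, independence of the bits $S_j$ gives
\[I(U\setminus S;h)\le I\big((S_j)_{j\in U};h\mid U\big)\le\E_U\sum_{j\in U}I(S_j;h\mid S_{<j})=q\,I(S;h).\]

We have $q\le1/m=B^{-3L-7}$. By Lemma~\ref{lem:info} and~\eqref{eq:tau}, the divergence is $O((\log B)/B)$ on average over the conditioning. By Pinsker's and Jensen's inequalities, $(h,U\setminus S)$ and $(h,U)$ are at total variation distance $O(\sqrt{(\log B)/B})$. This bound also absorbs the probability of bad masks. The label $y_t$ is uniform and independent of $(h,U,S)$, so the error probability is at least $1/2$ minus half this distance. This proves Lemma~\ref{lem:private}.\qed

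\section{Proof of Lemma~\ref{lem:hybrid}}\label{app:hybrid}

On the first $a$ epochs, $\mathcal H_a$ and $\mathcal H_{a-1}$ differ only in their $a$-components. We simulate these from a hypergraph on the vertex set $I_a$, with
\[N=s_am,\qquad\rho=B^{\ell(a)+2},\qquad W=B^{2\ell(a)+5}=\rho^2B.\]
For each pair $0\le g<g'\le L+1$, the hypergraph has one group with $(M,D)=(2n_g,2n_{g'})$. Note that $m\le N\le B^{4L+7}\le n^2$, and so $\rho^2N^\gamma\le W\le N$.

\paragraph{Simulation.} Sample the masks $Z_b$ for $b<a$, all roles, all labels and all positive examples. For a variable with no $a$-component, sample its rank and its column on the first $a$ epochs directly.

For a variable with an $a$-component, let $g\le L$ be the number of its components of index less than $a$. Let $g'\in\{g+1,L+1\}$ be the rank it needs for its $a$-component to be planted. Sample only $\min\{\kappa,g\}$. This determines which earlier components are planted. Later components are plain in both hybrids, and the tail begins after epoch $a$. If $\min\{\kappa,g\}<g$, the $a$-component is plain in both hybrids too. Otherwise, call the variable \emph{pending} of class $(g,g')$.

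Under $\mathcal H_{a-1}$, pending variables have plain $a$-components. Under $\mathcal H_a$, given all that has been sampled, each pending variable of class $(g,g')$ independently has a planted $a$-component with probability $n_{g'}/n_g$. This is exactly the planting probability of group $(g,g')$.

Give each pending variable its own hyperedge from its group. Use the first $\mathrm{Poisson}(s_a)$ entries as its $a$-component, and thin them as its role prescribes. This fails only if some class has more than $2n_g$ variables or some Poisson count exceeds $\rho$. The expected size of a class is at most $n_g$, and $\rho\ge\max\{B^2,Bs_a\}$. By Chernoff bounds the failure probability is $e^{-\Omega(B)}$.

Up to this error, a null hypergraph yields the first $a$ epochs of $\mathcal H_{a-1}$. A planted hypergraph yields those of $\mathcal H_a$, with $Z_a=Z$. Run the learner through round $t$ and report whether it errs in that round. With exponentially small sampling error, this is a randomized circuit of size $N^{O(1)}$. If the lemma fails for $a$ and $t$, its advantage is at least $2/\sqrt m-e^{-\Omega(B)}\ge1/\sqrt N$.

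\paragraph{Amplification.} Multiply every $M$ and $D$ by $N^2$. Split an instance with these parameters into $N^2$ instances with the original parameters, and apply an independent random permutation of the vertices to each. The results are independent null instances or independent planted instances, according to the input. By Hoeffding's inequality, thresholding the fraction that the circuit accepts gives advantage $1-o(1)$. We can fix the coins to obtain a deterministic circuit.

The enlarged parameters are $(\gamma,C)$-admissible, because
\[(N\cdot2N^2n_{g'})^C\le(2n^6n_{g+1})^C\le n_{g+1}^{8C}=n_g\le2N^2n_g.\]
There are $O(1)$ groups, and all sizes are $N^{O(1)}$ with exponents independent of $a$ and $t$. For large $B$ this contradicts Conjecture~\ref{conj}.\qed

\section{Proof of Proposition~\ref{prop:lowdeg}}\label{app:lowdeg}

Let $s=N^{\gamma/4}$. Below, $A$ ranges over nonempty sets of at most $s$ hyperedge indices. For hyperedge $j$, write $(M_j,D_j)$ for the parameters of its group, and let $b_j=(2/\gamma)\log_N(ND_j)$. Put $b(A)=\sum_{j\in A}b_j$. The \emph{excess} of $A$ is $\rho|A|$ minus the number of distinct vertices in its hyperedges. Let $G$ be the event that every $A$ consisting entirely of planted hyperedges has excess less than $b(A)$.

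Suppose all of $A$ is planted. Each of its entries repeats an earlier one with conditional probability at most $\rho s/W$. So its excess reaches $b(A)$ with probability at most
\[(\rho^2s^2/W)^{b(A)}\le N^{-\gamma b(A)/2}=\prod_{j\in A}\frac1{ND_j}.\]
A union bound gives $\Pr[G^c]\le\prod_j\big(1+\frac1{NM_j}\big)-1=O(1/N)$.

Write $f=\sum_Af_A$ for the orthogonal (Hoeffding) decomposition of $f$ under the null distribution. Each $f_A$ depends only on the hyperedges in $A$, and has mean zero in any one of them when the others are fixed. Also $\sum_A\|f_A\|_2^2=1$. The event $G$ does not depend on the values of the unplanted hyperedges. So the outcomes in which some member of $A$ is unplanted contribute zero to $\E_{\mathrm{planted}}[f_A\mathbf 1_G]$.

Given that all of $A$ is planted, a configuration with $v$ distinct vertices has likelihood ratio at most $(W/N)^v(N/W)^{\rho|A|}\le N^{\rho|A|-v}$ relative to the null distribution. On $G$ this is at most $N^{b(A)}$. Hence
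\[|\E_{\mathrm{planted}}[f_A\mathbf 1_G]|\le\|f_A\|_2\prod_{j\in A}\frac{D_j}{M_j}(ND_j)^{2/\gamma}.\]
By Cauchy--Schwarz and $M_j\ge(ND_j)^{2+4/\gamma}$,
\[\E_{\mathrm{planted}}[f\mathbf 1_G]^2\le\prod_j\Big(1+\frac{D_j^2(ND_j)^{4/\gamma}}{M_j^2}\Big)-1\le\prod_j\Big(1+\frac1{N^2M_j}\Big)-1=O(N^{-2}).\]
This proves the proposition.\qed

\section{Proof of Lemma~\ref{lem:coins}}\label{app:coins}

Let $\alpha=2\ln(1/\delta)/\varepsilon\ge1$. Since $\Gamma\ge\ln(1/\delta)$, we have $\alpha\varepsilon_0\le1/8$, and so $\chi=64\alpha^2\varepsilon_0^2$ is at most $1$. By Taylor's theorem, $(1+v)^{-\alpha}\le1-\alpha v+3\alpha^2v^2$ for $|v|\le1/(4\alpha)$.

Consider one coin, with bias $b$ in the first process and $b(1+u)$ in the second. Then $|u|\le2\varepsilon_0\le1/(4\alpha)$. Under the first process, the $\alpha$-th moment of its likelihood ratio is
\[b(1+u)^{-\alpha}+(1-b)\Big(1-\frac{ub}{1-b}\Big)^{-\alpha}\le1+3\alpha^2u^2\Big(b+\frac{b^2}{1-b}\Big)\le1+24\alpha^2\varepsilon_0^2b.\]
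Multiplying the heads term by $e^{-\chi}$ lowers the left-hand side by at least $b\cdot\frac34\cdot\frac\chi2=24\alpha^2\varepsilon_0^2b$, which brings it to at most $1$.

Let $\mathcal L$ be the log-likelihood ratio of the history, and let $H$ be the number of heads on coins whose two biases differ. We have shown that $\exp(\alpha\mathcal L-\chi H)$ is a supermartingale under the first process. Since $H\le\Gamma$ and $\chi\Gamma=\ln(1/\delta)$, Markov's inequality gives
\[\Pr[\mathcal L>\varepsilon]\le\exp(\chi\Gamma-\alpha\varepsilon)=\delta.\]
On all other histories the likelihood ratio is at most $e^\varepsilon$, which proves the lemma.\qed

\end{document}
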